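# The Secrecy Capacity Region of the Gaussian Two-Way Wiretap Channel to Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study strongly secure communication over the scalar Gaussian two-way wiretap channel with independent noises and average power constraints. We develop an achievable region and an outer bound that differ by a factor of at most 50 for all powers and all channel gains. The scheme lets the receiver echo its noisy observation. The converse uses Talagrand's transportation inequality to limit the value of feedback. When the eavesdropper hears the first user exactly as well as the second user does, the secrecy sum capacity vanishes as the square root of the second user's power, whereas the region of Pierrot and Bloch vanishes linearly. When the eavesdropper hears the first user strictly better, we determine the secrecy sum capacity per unit energy of the second user exactly, provided that the eavesdropper does not hear that user or that the users follow a fixed half-duplex schedule.

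## I. INTRODUCTION

A NOISY channel can conceal a message when the intended receiver has an advantage over the eavesdropper [1], [2], and interaction can create such an advantage where none exists [3], [4]. In the two-way wiretap channel, this interaction is not free. It uses the same medium and the same power budget as the messages.

Tekin and Yener [5] introduced the model and analyzed cooperative jamming, to which El Gamal *et al.* [6] and He and Yener [7] added key exchange. Pierrot and Bloch [8] established the resulting region under strong secrecy and, for the Gaussian channel, enlarged it by distilling keys from the jamming noise. Hayashi and Chen later obtained error and leakage exponents and treated other secrecy criteria [9]–[12]. Outer bounds are due to He and Yener [7] and, for general networks, to Gohari and Kramer [13].

These bounds do not determine even the order of magnitude of the secrecy capacity when one user has little power, as is typical of a battery-operated terminal. Let $\rho_1$ and $\rho_2$ be the powers of the users, Alice and Bob, and let $h_1$ and $h_2$ be their power gains at the eavesdropper, Eve, relative to the legitimate links. If $h_1\geqslant1$ and $\rho_2\to0$, the sum rate of [8] is $O(\rho_2)$, while the bounds of [7], [13] stay away from zero.

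In this paper, we show that both sides can be improved by unbounded factors. For the scalar Gaussian channel of [8], with rates in nats, we obtain the following results.

- *Constant factor.* For all powers and gains, we give an explicit outer region that becomes achievable when scaled by $1/50$ (Proposition 4).
- *Square-root law.* For $h_1=1$ and fixed $\rho_1$ and $h_2$, the secrecy sum capacity is of order $\sqrt{\rho_2}$ as $\rho_2\to0$ (Corollary 1).
- *Exact capacity per unit energy.* For $h_1>1$ and fixed $\rho_1$, the secrecy sum capacity is asymptotic to $\frac{h_1}{h_1-1}\cdot\frac{\rho_2}{2}$ if $h_2=0$. The same holds for every $h_2$ under a fixed half-duplex schedule (Proposition 5).

Our scheme makes the prefix channels of [6], [8] interactive. The idea of merging several channel uses into a new wiretap channel goes back to Maurer [3], and linear echoes appear in an example of [7] and in the work of Hua [14]. Our echo serves two purposes. It lets Alice compensate for Bob's noise, in the spirit of Schalkwijk and Kailath [15], whose scheme was applied to secrecy with noiseless feedback in [16]. It also cancels part of Alice's signal at Eve, as in relay-based neutralization [17].

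Our converse uses an auxiliary receiver, following Gohari and Anantharam [18]. Talagrand's inequality [19] was used in multi-user converses by Polyanskiy and Wu [20], and absorbing a transport displacement in additional noise is related to the shifted compositions of Altschuler and Chewi [21]. Capacity per unit cost is due to Verdú [22]; its one-way secrecy counterpart is studied in [23].

Section II defines the model. Section III presents the coding scheme, and Section IV the outer bound. Section V compares them with each other and with earlier results. Section VI lists what remains open.

## II. PROBLEM STATEMENT

*Notation:* Logarithms are natural, $C(x)\triangleq\frac12\ln(1+x)$, and $[x]^+\triangleq\max(x,0)$. We write $\mathbb I$, $\mathbb H$, $\mathsf h$, and $\mathbb D$ for mutual information, entropy, differential entropy, and divergence. The symbol $\delta(n)$ denotes any quantity that vanishes as $n\to\infty$. A positive number divided by zero is $+\infty$. All random variables take values in standard Borel spaces.

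*Definition 1:* The *Gaussian two-way wiretap channel* with gains $h_1,h_2\geqslant0$ has inputs $X_1$ (Alice) and $X_2$ (Bob) and outputs

$$Y_1=X_2+N_{21},\qquad Y_2=X_1+N_{12},\qquad Z=\sqrt{h_1}X_1+\sqrt{h_2}X_2+N_e, \tag{1}$$

observed by Alice, Bob, and Eve, respectively. The noises are standard Gaussian, mutually independent, and independent over time.

This is the model of [8, Section V] after each user subtracts its own signal.

*Definition 2:* In a code of length $n$ and rates $(R_1,R_2)$, user $k$ holds a variable $\Omega_k$ consisting of a uniform message $M_k$ with $\lceil e^{nR_k}\rceil$ values and of local randomness. The messages, the local randomness, and the noises are mutually independent. The $i$th input $X_k^{(i)}$ is a function of $(\Omega_k,Y_k^{i-1})$, and $\mathbb E\|X_k^n\|^2\leqslant n\rho_k$. Alice and Bob compute estimates $\hat M_2$ and $\hat M_1$ from their respective *views*

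$$A\triangleq(\Omega_1,Y_1^n),\qquad B\triangleq(\Omega_2,Y_2^n).$$

*Definition 3:* The *strong secrecy capacity region* $\bar{\mathcal R}^{2\mathrm W}$ is the closure of the set of rate pairs for which some sequence of codes has vanishing error probability and $\mathbb I(M_1M_2;Z^n)\to0$. The *weak* region $\mathcal R^{2\mathrm W}$ only requires the leakage to be $o(n)$. The largest sum rate in $\bar{\mathcal R}^{2\mathrm W}$ is denoted by $C_\Sigma$.

Both regions are convex by time sharing. We assume positive powers and label the users so that $\rho_1\geqslant\rho_2>0$. We use the abbreviations

$$\bar\rho\triangleq\min(\rho_1,3),\qquad \mu\triangleq\frac{h_2}{h_1},\qquad q\triangleq(1+\sqrt\mu)^2\rho_2,\qquad \lambda\triangleq\frac{h_1}{h_1-1},$$

where $\mu$ and $q$ require $h_1>0$, and $\lambda$ requires $h_1\geqslant1$.

## III. INTERACTIVE PREFIXING

### A. Linear Prefixes

*Definition 4:* A *linear prefix* of length $m$ is a rule for $m$ channel uses in which one user, the sender, holds a real symbol $\Theta$. Each input is a fixed linear combination of its transmitter's earlier outputs in the block, of local standard Gaussian variables, and, for the sender, of $\Theta$.

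The other user observes a vector $\mathbf v\Theta$ in nonsingular Gaussian noise that does not depend on $\Theta$. This observation has a sufficient statistic $\sqrt\sigma\,\Theta+\mathcal N(0,1)$ for some signal-to-noise ratio $\sigma$. We define Eve's ratio $\sigma_e$ in the same way. We let $E_k$ be the expected energy spent by user $k$ in the block when $\Theta=1$.

*Proposition 1:* The sender of a linear prefix can transmit at any rate below

$$r\triangleq[C(\sigma)-C(\sigma_e)]^+\min\left\{\frac1m,\frac{\rho_1}{E_1},\frac{\rho_2}{E_2}\right\} \tag{2}$$

with exponentially vanishing error probability and leakage.

*Proof:* Let $\tau$ be the minimum in (2). The users run the prefix $\lfloor\tau n\rfloor$ times and are otherwise silent. This creates a memoryless scalar Gaussian wiretap channel. For that channel, every rate below $C(\sigma)-C(\sigma_e)$ is achievable with codewords of power at most one and with exponentially vanishing error probability and leakage [24]. For a symbol $\theta$, the expected energy of user $k$ has the form $a\theta^2+b$ with $a,b\geqslant0$ and $a+b=E_k$. The total is therefore at most $\tau nE_k\leqslant n\rho_k$. ∎

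### B. Jamming and Echoing

We use two families of prefixes.

*Jamming prefix:* Here $m=1$. Alice sends $\sqrt{E_1}\,\Theta$ while Bob sends Gaussian noise of variance $E_2$, so that

$$\sigma=E_1,\qquad\sigma_e=\frac{h_1E_1}{1+h_2E_2}. \tag{3}$$

The roles of the users can be exchanged. This is the cooperative jamming of [5], performed in bursts.

*Echo prefix:* Here $m=3$, and the parameters are real numbers $x_1,x_2,x_3,\beta,\gamma$. The variables $N,N',N''$ below are channel noises.

1. Alice sends $x_1\Theta$. Bob is silent and receives $Y=x_1\Theta+N$.
2. Alice sends $x_2\Theta$ and Bob sends $-\beta Y$. Alice receives $-\beta Y+N'$ and adds $\beta x_1\Theta$ to obtain $W=N'-\beta N$.
3. Alice sends $x_3\Theta+\gamma W$. Bob is silent and receives $x_3\Theta+\gamma W+N''$.

The energies are

$$E_1=x_1^2+x_2^2+x_3^2+\gamma^2(1+\beta^2),\qquad E_2=\beta^2(1+x_1^2). \tag{4}$$

Bob adds $\gamma\beta Y$ to his third output and obtains $(x_3+\gamma\beta x_1)\Theta+\gamma N'+N''$. His three observations then have independent noises, so

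$$\sigma=x_1^2+x_2^2+\frac{(x_3+\gamma\beta x_1)^2}{1+\gamma^2}. \tag{5}$$

To bound $\sigma_e$, we give Eve the additional observation $N-w\Theta$, where $w$ is any real number. By subtracting multiples of it, she replaces $N$ by $w\Theta$ in her outputs. Her four observations then have independent noises, so

$$\sigma_e\leqslant w^2+h_1x_1^2+\Big(\sqrt{h_1}x_2-\sqrt{h_2}\,\beta(x_1+w)\Big)^2+\frac{h_1(x_3-\gamma\beta w)^2}{1+h_1\gamma^2}. \tag{6}$$

*Remark* Bob's energy is quadratic in $\beta$, but (5) and (6) contain terms linear in $\beta$. This is the origin of the square-root law.

### C. Achievable Region with Key Exchange

Let $R^\star$ be the supremum of (2) over the jamming prefixes, in either direction, and the echo prefixes. Proposition 1 gives $C_\Sigma\geqslant R^\star$. Key exchange [6]–[8] distributes this rate between the users.

*Proposition 2:* Let $\alpha\in(0,1)$. Every nonnegative pair such that

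$$R_1\leqslant(1-\alpha)C(\rho_1),\qquad R_2\leqslant(1-\alpha)C(\rho_2),\qquad R_1+R_2\leqslant\alpha R^\star$$

belongs to $\bar{\mathcal R}^{2\mathrm W}$.

*Proof:* By closure, we may assume strict inequalities. During the first $\lfloor\alpha n\rfloor$ channel uses, one user applies Proposition 1 to send a uniform key $K=(K_1,K_2)$ with the same alphabet $\mathcal K$ as $M=(M_1,M_2)$. Each user $k$ then adds its own version of $K_k$ to $M_k$, modulo the alphabet size. It sends the result in the remaining time with an ordinary channel code. Each phase meets the power constraints, and the error probability vanishes.

Let $\tilde K$ be the pair of keys used for encryption, $Q=M\oplus\tilde K$ the pair of ciphertexts, and $Z_{\mathrm I}$ Eve's observation in the first phase. Her second observation depends on everything else only through $Q$, and $M$ is independent of $(\tilde K,Z_{\mathrm I})$. Hence

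$$\mathbb I(M;Z^n)\leqslant\mathbb I(M;Q|Z_{\mathrm I})\leqslant\ln|\mathcal K|-\mathbb H(\tilde K|Z_{\mathrm I})\leqslant\mathbb I(K;Z_{\mathrm I})+\mathbb H(K|\tilde K).$$

The first term vanishes by Proposition 1. The second vanishes by Fano's inequality, because $\mathbb P(K\neq\tilde K)$ is exponentially small. ∎

## IV. TRANSPORTATION-BASED OUTER BOUND

Feedback makes Alice's view depend on Bob's noise, which invalidates the usual degradedness argument. We show that the argument survives with a penalty proportional to what Alice learns about that noise.

Call a triple $(u,s,t)$ *admissible* if

$$u\geqslant0,\qquad s>0,\qquad t>0,\qquad u+s+t\leqslant1,\qquad uh_1\leqslant1,$$

and define

$$\Gamma(u,s,t)\triangleq C(\rho_1)-C(uh_1\rho_1)+\frac1sC(\rho_2)+C\Big(\frac ut h_2\rho_2\Big). \tag{7}$$

*Proposition 3:* Every $(R_1,R_2)\in\mathcal R^{2\mathrm W}$ satisfies $R_1\leqslant C(\rho_1)$, $R_2\leqslant C(\rho_2)$, and, for every admissible triple,

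$$R_1+\frac1sR_2\leqslant\Gamma(u,s,t). \tag{8}$$

*Proof of Proposition 3:* Consider a sequence of reliable, weakly secure codes.

*Auxiliary receiver:* For $\eta\in(0,1]$, let $N_J^n\sim\mathcal N(0,(1/\eta-1)\mathbf I_n)$ be independent of everything else. Set

$$J^n\triangleq Y_2^n+N_J^n=X_1^n+T^n,\qquad T^n\triangleq N_{12}^n+N_J^n\sim\mathcal N(0,\eta^{-1}\mathbf I_n).$$

*Lemma 1:* (Cost of feedback) Every code satisfies

$$\mathbb I(A;M_2)+\mathbb I(A;T^n)\leqslant nC(\rho_2), \tag{9}$$

$$\mathbb I(A;B|J^n)+\mathbb I(A;T^n)\leqslant n\big[C(\rho_1)-C(\eta\rho_1)+C(\rho_2)\big]. \tag{10}$$

*Proof:* see Appendix A. ∎

Fano's inequality and (9) give

$$\mathbb I(A;T^n)\leqslant n\big[C(\rho_2)-R_2+\delta(n)\big]. \tag{11}$$

In particular, $R_2\leqslant C(\rho_2)$, and $R_1\leqslant C(\rho_1)$ by symmetry. These two bounds imply (8) when $uh_1=0$. From now on, we take $\eta=uh_1>0$.

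*Reduction to Alice's view:* The pair $K\triangleq(M_1,\hat M_2)$ is a function of $A$. Fano's inequality and weak secrecy give $\mathbb I(K;B)\geqslant n[R_1+R_2-\delta(n)]$ and $\mathbb I(K;Z^n)\leqslant n\delta(n)$. Moreover, $\mathbb I(K;B)\leqslant\mathbb I(K;J^n)+\mathbb I(A;B|J^n)$. Therefore,

$$n(R_1+R_2)\leqslant\mathbb I(K;J^n)-\mathbb I(K;Z^n)+\mathbb I(A;B|J^n)+n\delta(n). \tag{12}$$

*Removing the feedback:* The next lemma replaces a noise that depends on $A$ by a weaker noise that does not.

*Lemma 2:* (Noise replacement) Let $T\sim\mathcal N(0,v\mathbf I_n)$, $v>0$, be jointly distributed with a random variable $A$. Let $X\in\mathbb R^n$ and the finite-valued variable $K$ be functions of $A$. If $s\in(0,1)$ and $G\sim\mathcal N(0,(1-s)v\mathbf I_n)$ is independent of $A$, then

$$\mathbb I(K;X+T)\leqslant\mathbb I(K;X+G)+\frac1s\,\mathbb I(A;T). \tag{13}$$

*Proof:* see Appendix B. ∎

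Neither user observes $Z^n$, so $N_e^n$ is independent of $A$. We may thus apply Lemma 2 with $X=X_1^n$, $T=T^n$, and $G=N_e^n/\sqrt{h_1}+G'$. Here $G'$ is a new independent white Gaussian vector with per-component variance

$$\frac{1-s}{\eta}-\frac1{h_1}=\frac{1-s-u}{\eta}\geqslant\frac t\eta.$$

*Removing the jamming:* Let $V\triangleq G'-\sqrt\mu X_2^n$. Then $X_1^n+G=Z^n/\sqrt{h_1}+V$, and $(K,Z^n)\leftrightarrow X_2^n\leftrightarrow V$ is a Markov chain. Hence

$$\mathbb I(K;X_1^n+G)\leqslant\mathbb I(K;Z^n)+\mathbb I(X_2^n;V)\leqslant\mathbb I(K;Z^n)+nC\Big(\frac uth_2\rho_2\Big). \tag{14}$$

*Conclusion:* Substituting (10), (13), and (14) in (12) yields

$$R_1+R_2\leqslant C(\rho_1)-C(\eta\rho_1)+C(\rho_2)+C\Big(\frac uth_2\rho_2\Big)+\Big(\frac1s-1\Big)\frac{\mathbb I(A;T^n)}n+\delta(n).$$

Applying (11) and letting $n\to\infty$ gives (8). ∎

## V. SECRECY CAPACITY OF THE GAUSSIAN CHANNEL

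### A. Characterization to Within a Constant Factor

Let $\Gamma$ be the infimum of (7) over admissible triples, and let

$$\mathcal O\triangleq\left\{(R_1,R_2)\in\mathbb R_+^2:\ R_1\leqslant C(\rho_1),\ \ R_2\leqslant C(\rho_2),\ \ R_1+R_2\leqslant\Gamma\right\}.$$

*Proposition 4 (Main result):* For all $\rho_1\geqslant\rho_2>0$ and all $h_1,h_2\geqslant0$,

$$\tfrac1{50}\,\mathcal O\subseteq\bar{\mathcal R}^{2\mathrm W}\subseteq\mathcal R^{2\mathrm W}\subseteq\mathcal O.$$

*Proof:* The last inclusion follows from Proposition 3 because $s\leqslant1$. The first one rests on the following comparison.

*Lemma 3:* (Comparison) For all $\rho_1\geqslant\rho_2>0$ and $h_1,h_2\geqslant0$, we have $\Gamma\leqslant49R^\star$. If also $h_1\geqslant1$ and $q\leqslant\bar\rho/4$, then

$$\Gamma\leqslant\Phi\leqslant86R^\star,\qquad\text{where }\ \Phi\triangleq\min\Big\{\sqrt{\bar\rho q},\ \frac{\lambda q}2\Big\}.$$

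*Proof:* see Appendix C. ∎

Take $\alpha=49/50$ in Proposition 2. Since $\alpha R^\star\geqslant\Gamma/50$, the resulting region contains $\frac1{50}\mathcal O$. ∎

Because $R^\star\leqslant C_\Sigma\leqslant\Gamma$, Lemma 3 also gives a closed form for a weak second user.

*Corollary 1 (Square-root law):* If $h_1\geqslant1$ and $q\leqslant\bar\rho/4$, then $\Phi/86\leqslant C_\Sigma\leqslant\Phi$. For $h_1=1$, we have $\Phi=(1+\sqrt{h_2})\sqrt{\bar\rho\rho_2}$.

### B. Exact Capacity per Unit Energy

A code has a *fixed half-duplex schedule* if, at each time, a user designated in advance is silent. Let $C_\Sigma^{\mathrm{HD}}$ be the secrecy sum capacity of such codes.

*Proposition 5:* Fix $\rho_1>0$, $h_1>1$, and $h_2\geqslant0$, and let $\rho_2\to0$.

1. We have $\lambda\leqslant\liminf2C_\Sigma/\rho_2\leqslant\limsup2C_\Sigma/\rho_2\leqslant\lambda(1+\sqrt\mu)^2$.
2. If $h_2=0$, the region $(2/\rho_2)\bar{\mathcal R}^{2\mathrm W}$ converges in Hausdorff distance to $\{(r_1,r_2)\in\mathbb R_+^2:r_1/\lambda+r_2\leqslant1\}$.
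3. For every $h_2$, we have $2C_\Sigma^{\mathrm{HD}}/\rho_2\to\lambda$.

*Proof of Proposition 5:*

*Achievability:* For $x,\beta,\gamma>0$, use the echo prefix and (6) with

$$x_1=\frac{\beta x}{h_1-1},\qquad x_2=0,\qquad x_3=\gamma x,\qquad w=\beta x.$$

Since $x_2=0$, the schedule is half-duplex. For small $\rho_2$, the minimum in (2) is $\rho_2/E_2$, so

$$\frac{2r}{\rho_2}\geqslant\frac1{E_2}\ln\frac{1+\sigma}{1+\sigma_e}. \tag{15}$$

The right-hand side does not depend on $\rho_2$, and we now optimize it. For fixed $x$, (4)–(6) give $E_2=\beta^2+O(\beta^4)$ and

$$\lim_{\gamma\to\infty}\sigma=x^2+x_1^2+2\beta xx_1+O(\beta^4),$$

$$\sigma_e\leqslant\beta^2x^2+h_1x_1^2+h_2\beta^2(x_1+\beta x)^2+x^2(1-\beta^2)^2=x^2+h_1x_1^2-\beta^2x^2+O(\beta^4).$$

Up to $O(\beta^4)$, the difference of these two expressions is

$$\beta^2x^2+2\beta xx_1-(h_1-1)x_1^2=\lambda\beta^2x^2.$$

Letting $\gamma\to\infty$ and then $\beta\to0$ in (15) gives at least $\lambda x^2/(1+x^2)$. Since $x$ is arbitrary, Alice achieves $R_1=(\lambda-o(1))\rho_2/2$. If $h_2=0$, the pair $(0,C(\rho_2))$ is also achievable, and time sharing fills the triangle in the limit.

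*Converse:* Take $u=1/h_1$ and $s+t=1/\lambda$ in (8). Since $C(x)\leqslant x/2$,

$$R_1+R_2\leqslant R_1+\frac{R_2}s\leqslant\frac{\rho_2}2\Big(\frac1s+\frac\mu t\Big).$$

The infimum of the last factor is $\lambda(1+\sqrt\mu)^2$, which proves the first statement. If $h_2=0$, letting $s\to1/\lambda$ gives $R_1+\lambda R_2\leqslant\lambda\rho_2/2$, which proves the second.

Under a fixed half-duplex schedule, Eve can replace her output by fresh standard Gaussian noise whenever Alice is the designated silent user. She thereby simulates the channel with $h_2=0$, so the last bound applies for every $h_2$. ∎

*Remark* Because $\lambda>1$, the secret rate that Bob enables for Alice exceeds the capacity of his own link. In cases 2 and 3, a secret bit costs Bob the energy $(1-1/h_1)\,2\ln2$ in the limit. Sending a bit himself would cost him $2\ln2$.

### C. Comparison with Earlier Bounds

The region $\bar{\mathcal R}^{\mathrm F}$ of cooperative jamming and key exchange [6], [8], [10] has the sum-rate constraint

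$$R_1+R_2\leqslant\mathbb I(V_1;Y_2|X_2)+\mathbb I(V_2;Y_1|X_1)-\mathbb I(V_1V_2;Z), \tag{16}$$

where $(V_1,X_1)$ and $(V_2,X_2)$ are independent. The region $\bar{\mathcal R}^{\mathrm K}$ of [8, Section V] adds to (16) at most the rate of a key. That key is distilled by one-way discussion from the Gaussian jamming noise of one of the users.

*Proposition 6:* If $h_1\geqslant1$, every pair in $\bar{\mathcal R}^{\mathrm F}$, with arbitrary input distributions, or in $\bar{\mathcal R}^{\mathrm K}$ satisfies $R_1+R_2\leqslant(1+h_2)\rho_2$. This remains true after time sharing with power control.

*Proof:* Given $X_2$, the output $Y_2$ is stochastically degraded with respect to $Z$. Therefore,

$$\mathbb I(V_1;Y_2|X_2)\leqslant\mathbb I(V_1X_2;Z)\leqslant\mathbb I(V_1V_2;Z)+\mathbb I(X_2;Z|X_1).$$

Thus (16) is at most $C(\rho_2)+C(h_2\rho_2)\leqslant(1+h_2)\rho_2/2$.

A key distilled from Bob's jamming noise and Alice's observation of it has rate at most $C(\rho_2)$. A key distilled from Alice's jamming noise uses discussion by Bob at a rate $R_p\leqslant C(\rho_2)$. By [25], its optimal rate is $C\big(v(1-e^{-2R_p})\big)$, where $v$ is the variance of that noise given Eve's component of the source. Since $v\leqslant(1+h_2\rho_2)/h_1$ and $1-e^{-2R_p}\leqslant\rho_2/(1+\rho_2)$, either key rate is at most $(1+h_2)\rho_2/2$.

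The resulting bound is linear in $\rho_2$ and independent of $\rho_1$, so time sharing preserves it. ∎

For $h_1=1$ and fixed $\rho_1$ and $h_2$, Corollary 1 and Proposition 6 show that the new scheme multiplies the sum rate of [8] by a factor of order at least $\rho_2^{-1/2}$ as $\rho_2\to0$.

*Remark* The outer bound also improves by an unbounded factor. With a free public channel and Bob silent, the key rate $C\big(\rho_1/(1+h_1\rho_1)\big)$ is achievable [3], [4]. The two-user bound of [13, Theorem 1] is unchanged by adding such a channel, so it is at least this value. By inspection, so is the sum-rate bound of [7, Theorem 5]. In contrast, $\Gamma\to0$ as $\rho_2\to0$ whenever $h_1\geqslant1$.

## VI. CONCLUSION AND PERSPECTIVES

We have determined the secrecy capacity region of the scalar Gaussian two-way wiretap channel to within a factor that depends neither on the powers nor on the gains. Bursts of jamming, a three-step echo, and key exchange suffice. For $h_1>1$, the echo attains the secrecy sum capacity per unit of Bob's energy when Eve does not hear Bob or when the schedule is fixed and half-duplex.

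Several questions remain open. First, we have not optimized the factor 50, and we do not determine the exact region at finite power. Second, for full-duplex codes with $h_2>0$, Proposition 5 leaves a factor $(1+\sqrt{h_2/h_1})^2$. Finally, our converse relies on Gaussian noise, and a counterpart of Lemma 2 would be needed for other channels.

## APPENDIX A
## PROOF OF LEMMA 1

Let $\mathsf h_0\triangleq\frac n2\ln(2\pi e)$. The inputs at time $i$ are independent of the noises at time $i$, so $\mathbb E\|Y_1^n\|^2\leqslant n(1+\rho_2)$ and $\mathbb E\|Y_2^n\|^2\leqslant n(1+\rho_1)$. Hence

$$\mathsf h(Y_1^n)\leqslant\mathsf h_0+nC(\rho_2),\qquad\mathsf h(Y_2^n)\leqslant\mathsf h_0+nC(\rho_1). \tag{17}$$

*Proof of (9):* Let $\Xi\triangleq(\Omega_2,N_{12}^n,N_J^n)$, which is independent of $\Omega_1$. The tuple $(\Omega_1,\Xi,Y_1^{i-1})$ determines $X_2^{(i)}$ and is independent of $N_{21}^{(i)}$. The chain rule then gives $\mathsf h(Y_1^n|\Omega_1\Xi)=\mathsf h_0$, and

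$$\mathbb I(A;\Xi)=\mathsf h(Y_1^n|\Omega_1)-\mathsf h_0\leqslant nC(\rho_2).$$

Since $M_2$ and $T^n$ are independent functions of $\Xi$, we have $\mathbb I(A;M_2)+\mathbb I(A;T^n)\leqslant\mathbb I(A;\Xi)$. This proves (9).

*Proof of (10):* Both inputs at time $i$ are determined by $(\Omega_1,\Omega_2,Y_1^{i-1},Y_2^{i-1})$, so $\mathsf h(Y_1^nY_2^n|\Omega_1\Omega_2)=2\mathsf h_0$. By the independence of $\Omega_1$ and $\Omega_2$,

$$\mathbb I(A;B)=\mathsf h(Y_1^n|\Omega_1)+\mathsf h(Y_2^n|\Omega_2)-2\mathsf h_0\leqslant nC(\rho_2)+\mathsf h(Y_2^n)-\mathsf h_0.$$

Since $X_1^n$ is a function of $A$,

$$\mathbb I(A;J^n)=\mathsf h(J^n)-\mathsf h(T^n|A)=\mathsf h(J^n)-\mathsf h_0+\frac n2\ln\eta+\mathbb I(A;T^n).$$

All terms are finite by (9) and (17). The Markov chain $A\leftrightarrow B\leftrightarrow J^n$ gives $\mathbb I(A;B|J^n)=\mathbb I(A;B)-\mathbb I(A;J^n)$. Therefore,

$$\mathbb I(A;B|J^n)+\mathbb I(A;T^n)\leqslant nC(\rho_2)+\mathsf h(Y_2^n)-\mathsf h(J^n)-\frac n2\ln\eta.$$

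The entropy power inequality for $J^n=Y_2^n+N_J^n$ and (17) yield

$$\exp\Big(\frac2n\big[\mathsf h(J^n)-\mathsf h(Y_2^n)\big]\Big)\geqslant1+\frac{1/\eta-1}{1+\rho_1}=\frac{1+\eta\rho_1}{\eta(1+\rho_1)}.$$

Combining the last two displays proves (10). **QED**

## APPENDIX B
## PROOF OF LEMMA 2

We may assume that $v=1$ and $\mathbb I(A;T)<\infty$. Write $\phi_a\triangleq\mathcal N(0,a\mathbf I_n)$. Talagrand's inequality [19] states that every law $P$ on $\mathbb R^n$ has a coupling with $\phi_a$ whose mean squared distance is at most $2a\,\mathbb D(P\|\phi_a)$. By Jensen's inequality, the squared norm of the mean of $P$ obeys the same bound.

*Splitting the noise:* Let $N\sim\phi_1$ be independent of $(A,T)$, and set

$$T'\triangleq(1-s)T+\sqrt{s(1-s)}\,N,\qquad T''\triangleq T-T'.$$

Then $T'\sim\phi_{1-s}$ and $T''\sim\phi_s$ are independent. By the chain rule, $\mathbb I(A;T)=\mathbb I(A;T'T'')=D'+D''$, where

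$$D'\triangleq\mathbb E\,\mathbb D(P_{T'|A}\|\phi_{1-s}),\qquad D''\triangleq\mathbb E\,\mathbb D(P_{T''|AT'}\|\phi_s).$$

*Transporting the first part:* Given $A$, couple $T'$ optimally with a vector $G\sim\phi_{1-s}$. These couplings can be chosen measurably [26, Corollary 5.22]. Draw $G$ conditionally independently of $T''$ given $(A,T')$.

The conditional law of $G$ given $A$ is always $\phi_{1-s}$, so $(A,G)$ has the joint law in the statement. With $\Delta\triangleq T'-G$ and $b\triangleq\mathbb E(T''|A,T')$, Talagrand's inequality gives

$$\mathbb E\|\Delta\|^2\leqslant2(1-s)D',\qquad\mathbb E\|b\|^2\leqslant2sD''. \tag{18}$$

*Absorbing the displacement:* We have $X+T=(X+G)+(\Delta+T'')$. The variables $K$, $X+G$, and $\Delta$ are functions of $F\triangleq(A,T',G)$. Therefore,

$$\begin{aligned}
\mathbb I(K;X+T)-\mathbb I(K;X+G)&\leqslant\mathbb I(K;\Delta+T''|X+G)\\
&\leqslant\mathbb I(F;\Delta+T'')\\
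&\leqslant\mathbb E\,\mathbb D(P_{\Delta+T''|F}\|\phi_s)\\
&\overset{(a)}=D''+\frac{\mathbb E\|\Delta\|^2+2\,\mathbb E\langle\Delta,b\rangle}{2s}\\
&\overset{(b)}\leqslant\Big(\sqrt{D''}+\sqrt{\tfrac{1-s}sD'}\Big)^2\overset{(c)}\leqslant\frac{D'+D''}s.
\end{aligned}$$

Equality (a) uses $P_{T''|F}=P_{T''|AT'}$ and the form of the Gaussian density. Inequality (b) follows from (18) and the Cauchy–Schwarz inequality, and (c) from the Cauchy–Schwarz inequality again. **QED**

## APPENDIX C
## PROOF OF LEMMA 3

Let $L(x)\triangleq\ln(1+x)$, $S\triangleq2R^\star$, $U\triangleq2\Gamma$, and $z\triangleq S/\bar\rho$.

*Preliminary estimates:* Let the user with the larger gain at Eve jam, with $E_1=E_2=P\triangleq\max(3,\rho_2)$. Then $\sigma_e\leqslant1$, and (2) gives $S\geqslant(\rho_2/P)(L(P)-\ln2)$. This equals $\rho_2(\ln2)/3$ if $\rho_2\leqslant3$, and it is at least $L(\rho_2)/2$ otherwise. Hence $S>0$ and

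$$L(\rho_2)\leqslant4.5\,S. \tag{19}$$

Next, suppose that $h_1>0$, $0\leqslant u<1$, and $uh_1\leqslant1$, so that $uh_2\leqslant\mu$. Using $L(x)\leqslant x$ in the last two terms of (7) and optimizing over $s+t=1-u$, we obtain

$$U\leqslant L(\rho_1)-L(uh_1\rho_1)+\frac q{1-u}. \tag{20}$$

Finally, consider a jamming or echo prefix with $L(\sigma)-L(\sigma_e)\geqslant g>0$, and let $E\geqslant\max(E_1,3m)$. By (2), $S\geqslant g\min\{\bar\rho/E,\rho_2/E_2\}$. If $g>Ez$, then $g\bar\rho/E>S$, so the minimum is the second term. Thus

$$g>Ez\quad\Longrightarrow\quad\rho_2\leqslant\frac{E_2S}g. \tag{21}$$

*Case 1: $z\geqslant1/40$.* If $\rho_1\leqslant3$, take $u=0$ and $s\to1$ in (7). By (19),

$$U\leqslant\rho_1+L(\rho_2)\leqslant44.5\,S.$$

If $\rho_1>3$, then $S\geqslant3/40$. Take $s=1/2$, $t=1/4$, and $u=\min\big\{\frac1{4(1+h_2\rho_2)},\frac1{h_1}\big\}$, so that $L(uh_2\rho_2/t)\leqslant\ln2$. The difference $L(\rho_1)-L(uh_1\rho_1)$ is zero if $u=1/h_1$. Otherwise, it is at most

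$$L(\rho_1)-L\Big(\frac{h_1\rho_1}{1+h_2\rho_2}\Big)+\ln4\leqslant S+\ln4,$$

by (3) at full power. With (19), we get $U\leqslant10S+3\ln2\leqslant38S$.

In the remaining cases, $z<1/40$. This forces $h_1>1/2$. Indeed, for $h_1\leqslant1/2$, (3) with $E_1=\bar\rho$ and $E_2=0$ would give $S\geqslant L(\bar\rho)-L(\bar\rho/2)\geqslant\frac{\bar\rho/2}{1+\bar\rho}\geqslant\bar\rho/8$.

*Case 2: $z<1/40$ and $h_1\geqslant5/4$.* We apply (21) with $E=20$, for which $Ez<1/2$.

- If $\mu\geqslant16/9$, Alice sends with $E_1=20$ and Bob jams with $E_2=3/\mu$. Then $\sigma_e\leqslant20/3$. Since $\ln(63/23)>1$, we can take $g=1$. Hence $q\leqslant3(1+1/\sqrt\mu)^2S\leqslant9.2\,S$.
- If $\mu<16/9$, Bob sends with $E_2=1$ and Alice jams with $E_1=20$. Then $\sigma_e\leqslant\mu/20\leqslant4/45$. Since $\ln2-4/45>3/5$, we can take $g=3/5$. Hence $q\leqslant(7/3)^2(5/3)S\leqslant9.2\,S$.

Taking $u=1/h_1$ in (20) and using $\lambda\leqslant5$, we obtain

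$$U\leqslant\lambda q\leqslant46S. \tag{22}$$

*Case 3: $z<1/40$ and $h_1<5/4$.* Let $\epsilon\triangleq[h_1-1]^+<1/4$. For $\omega\in(0,6/5]$, use the echo prefix and (6) with

$$\beta=\frac\omega{1+\sqrt\mu},\qquad x_1=\gamma=1,\qquad x_2=1+\sqrt\mu\,\beta,\qquad x_3=2,\qquad w=0.$$

Since $(1+\sqrt\mu)^2\leqslant3(\mu+1/2)$, (4)–(6) give

$$\sigma=4+2\omega+\Big(\mu+\frac12\Big)\beta^2\geqslant4+2\omega+\frac{\omega^2}3,\qquad\sigma_e\leqslant2h_1+\frac{4h_1}{1+h_1}\leqslant4+3\epsilon,$$

$$E_1\leqslant7+2\omega+\omega^2<11,\qquad(1+\sqrt\mu)^2E_2=2\omega^2.$$

Let $p(\omega)\triangleq1+2\omega/5+\omega^2/15$. All coefficients of $pp''-(p')^2$ are negative, so $\ln p$ is concave for $\omega\geqslant0$. Also, $\ln p(0)=0$ and $\ln p(6/5)=\ln1.576>0.45$. Thus $\ln p(\omega)\geqslant3\omega/8$ on $[0,6/5]$. With $a\triangleq3\epsilon/5$, it follows that

$$L(\sigma)-L(\sigma_e)\geqslant\ln p(\omega)-L(a)\geqslant\frac38\omega-a.$$

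Choose $g=\max(a,12z)$ and $\omega=\frac83(a+g)$. This is allowed because $a<0.15$ and $g<0.3$ imply $\omega<6/5$. Apply (21) with $E=11$. Since $a\leqslant g$, we have $(a+g)^2/g\leqslant g+3a\leqslant4a+12z$, and therefore

$$q\leqslant\frac{2\omega^2}gS\leqslant\frac{128}9(4a+12z)S=\frac{512}{15}(\epsilon+5z)S. \tag{23}$$

Now take $u=(1-5z)/(1+\epsilon)$ in (20). Then $1-u=(\epsilon+5z)/(1+\epsilon)$, so

$$\frac q{1-u}\leqslant\frac54\cdot\frac{512}{15}S<43S.$$

With $\kappa\triangleq\min(1,h_1)$, we have $uh_1=\kappa(1-5z)\in[1/3,1]$. Transmission without jamming gives $L(\rho_1)-L(\kappa\rho_1)\leqslant S$. Concavity of $L$ gives

$$L(\kappa\rho_1)-L(uh_1\rho_1)\leqslant\frac{5z\rho_1}{1+\rho_1/3}\leqslant5z\bar\rho=5S.$$

Hence $U\leqslant49S$. This proves $\Gamma\leqslant49R^\star$ in all three cases.

*The closed form:* Suppose that $h_1\geqslant1$ and $\xi\triangleq\sqrt{q/\bar\rho}\leqslant1/2$. Taking $u=(1-\xi)/h_1$ in (20) gives $U\leqslant\xi\bar\rho+q/\xi=2\sqrt{\bar\rho q}$. If $h_1>1$, taking $u=1/h_1$ gives $U\leqslant\lambda q$. Thus $\Gamma\leqslant\Phi$.

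It remains to bound $\Phi$.

- In Case 1, $\sqrt{\bar\rho q}\leqslant\bar\rho/2\leqslant20S$.
- In Case 2, (22) gives $\lambda q/2\leqslant23S$.
- In Case 3 with $\epsilon\geqslant5z$, (23) gives $\lambda q/2=(1+\epsilon)q/(2\epsilon)\leqslant43S$.
- In Case 3 with $\epsilon<5z$, (23) gives $\bar\rho q\leqslant\frac{1024}3S^2\leqslant(19S)^2$.

Therefore, $\Phi\leqslant43S=86R^\star$. **QED**

## REFERENCES

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, no. 8, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[3] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[4] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography—Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, 1993.

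[5] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, vol. 54, no. 6, 2008.

[6] A. El Gamal, O. O. Koyluoglu, M. Youssef, and H. El Gamal, "Achievable secrecy rate regions for the two-way wiretap channel," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[7] X. He and A. Yener, "The role of feedback in two-way secure communications," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013. Theorem numbers refer to arXiv:0911.4432.

[8] A. J. Pierrot and M. R. Bloch, "Strongly secure communications over the two-way wiretap channel," *IEEE Trans. Inf. Forensics Security*, vol. 6, no. 3, 2011, arXiv:1010.0177.

[9] M. Hayashi and Y. Chen, "Non-adaptive coding for two-way wiretap channel with or without cost constraints," arXiv:2310.13881.

[10] Y. Chen and M. Hayashi, "Adaptive coding for two-way wiretap channel under strong secrecy," arXiv:2406.16662.

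[11] Y. Chen and M. Hayashi, "Two-way wiretap channel under mixed secrecy constraint," arXiv:2607.20172.

[12] M. Hayashi and Y. Chen, "Adaptive coding for two-way wiretap channels with one-sided strong secrecy," arXiv:2609.13832.

[13] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," arXiv:2009.14814.

[14] Y. Hua, "Secret-message transmission by echoing encrypted probes—STEEP," preprint, 2023.

[15] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—Part I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, 1966.

[16] D. Gündüz, D. R. Brown III, and H. V. Poor, "Secret communication with feedback," arXiv:0812.1713.

[17] Z. Ho, E. Jorswieck, and S. Gerbracht, "Information leakage neutralization for the multi-antenna non-regenerative relay-assisted multi-carrier interference channel," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, 2013.

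[18] A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals—Part I," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[19] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, no. 3, 1996.

[20] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, 2016.

[21] J. M. Altschuler and S. Chewi, "Shifted composition I: Harnack and reverse transport inequalities," preprint, 2023.

[22] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, no. 5, 1990.

[23] M. C. Gursoy, "Secure communication in the low-SNR regime," arXiv:0910.4128.

[24] T. S. Han, H. Endo, and M. Sasaki, "Reliability and secrecy functions of the wiretap channel under cost constraint," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014, arXiv:1307.0608.

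[25] S. Watanabe and Y. Oohama, "Secret key agreement from correlated Gaussian sources by rate limited public communication," *IEICE Trans. Fundamentals*, 2010, arXiv:1001.3705.

[26] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.
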